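# OPTIMAL PARTITIONS OF PLANAR DATA INTO CONNECTED BLOCKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ data cells are to be gathered into blocks so as to maximize a sum of block fitnesses. Jackson, Scargle and coauthors showed that convexity yields an $O(N^2)$ algorithm if the blocks may be disconnected. For connected blocks they gave an $O(2^N)$ search and conjectured NP-completeness. We keep the connectivity constraint and treat cells in the plane. For real data and any convex fitness we find the exact optimum in $2^{O(N/\log\log N)}$ operations. For integer data of $L\ge\log_2N$ bits and any fitness we find it in $2^{O(\sqrt{NL})}$ operations. Under the Exponential Time Hypothesis the latter exponent is best possible for binned data and their Bayesian fitness, both for $L$ of order $\log N$ and for $L$ of order $N^\delta$, $0<\delta<1$. We also prove their conjecture for that fitness, for Voronoi cells in every dimension $d\ge2$.

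## 1. Introduction

A density that varies over a map or a volume is often estimated by cutting the data space into cells, and gathering the cells into blocks on which the density is treated as constant. If the blocks are to be read as objects, such as sources in an image or regions of a state, each should be in one piece. This paper is about the computational price of that requirement.

Each of the $N$ cells has an area and a population. Their sums over a block $B$ are $a(B)$ and $n(B)$. Two cells are adjacent if they share a piece of boundary of codimension one, and a block is connected if it is connected in the adjacency graph $G$. The data are *planar* if $G$ is planar, as it is for polygonal cells in the plane. They are *$L$-bit data* if $N\le2^L$ and the areas and populations are nonnegative integers with totals below $2^L$. We seek a partition into any number of connected blocks that maximizes

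$$W=\sum_B g(a(B),n(B)).\tag{1}$$

The main example is the fitness of [Scargle(1998)],

$$g_\gamma(a,n)=\log\frac{\Gamma(n+1)\Gamma(a-n+1)}{\Gamma(a+2)}-\gamma,\tag{2}$$

where $\gamma\ge0$ is a fixed penalty per block, possibly zero.

The main theorem of [Jackson et al.(2010)], the intermediate density property, uses the convexity of (2) to maximize (1) in $O(N^2)$ operations once connectivity is dropped. For connected blocks those authors describe a branch-and-bound search with a stated bound of $O(2^N)$, and they suspect that the problem is NP-complete in dimension 2 and higher. Our first two theorems solve the planar problem without dropping connectivity. An operation is an arithmetic step, a comparison, or an evaluation of $g$.

**Theorem 1:** For planar $L$-bit data and any fitness $g$, an optimal connected partition can be found in $2^{O(\sqrt{NL})}$ operations.

For polynomially bounded areas and populations this is $2^{O(\sqrt{N\log N})}$. With a convex fitness the exponent is $o(N)$ at any precision.

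**Theorem 2:** Let the data be planar, with real areas and populations. Let $g$ be convex on a convex set containing every pair $(a(B),n(B))$. Then an optimal connected partition can be found in $2^{O(N/\log\log N)}$ operations.

The next theorem shows that Theorem 1 is sharp. It assumes the Exponential Time Hypothesis (ETH), which implies that 3-SAT with $m$ variables and clauses cannot be decided in time $2^{o(m)}$ [Impagliazzo,Paturi,Zane(2001)].

**Theorem 3:** Assume ETH. Let $\ell(N)=\log N$, or $\ell(N)=N^\delta$ with $0<\delta<1$. For some constant $C$, no algorithm with running time $2^{o(\sqrt{N\ell(N)})}$ finds an optimal connected partition for $g_\gamma$ on all planar $L$-bit data with at most $N$ cells and $L\le C\ell(N)$. This remains true if an additive error of $2^{-L}$ is allowed.

In particular, ETH excludes a running time of $2^{O(N^{1-\epsilon})}$ for any $\epsilon>0$, even on planar data of at most $N$ bits. The hard instances are binned data, with some cells empty and others heavily populated. For one point per cell we prove the following.

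**Theorem 4:** Fix $d\ge2$. It is NP-hard to find an optimal connected partition for $g_\gamma$ of the Voronoi cells of $N$ points in a $d$-dimensional cube. This holds even if the coordinates are polynomially bounded integers and the cell volumes take only two integer values. On these inputs, with $\gamma=0$, it is NP-complete to decide whether $e^W$ can reach a given rational number.

## 2. Finding Optimal Connected Partitions

Without connectivity, convex partition problems of this kind are handled by showing that some optimum is consecutive in a sorted order, an approach that goes back to [Chakravarty,Orlin,Rothblum(1985)]. Sorting ignores adjacency, so it gives only an upper bound on the connected optimum.

Connected partitions have been studied extensively with constraints on the weights of the parts. Such problems are NP-hard on planar graphs [Dyer,Frieze(1985)], and [Cohen-Addad,Klein,Marx(2020)] gives algorithms and parameterized lower bounds for them. These hardness results use the weight constraints, which (1) does not have. The closest algorithm we know is the dynamic program over tree decompositions of [Ito,Zhou,Nishizeki(2006)]. Adapted to (1), it records an area and a population for each of the $O(\sqrt N)$ blocks on a planar separator and takes $2^{O(L\sqrt N)}$ operations. Theorem 1 divides this exponent by $\sqrt L$. It does so by using longer separators that mostly run between blocks and cut only $O(\sqrt{N/L})$ edges of a spanning forest of the blocks. Such separators depend on the unknown optimum, so we must also be able to list them.

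We first replace $G$ by a more regular graph. Assume $N\ge4$ and extend $G$ to a plane triangulation. Replace each vertex of degree $k$ by a $k$-cycle, with one vertex for each incident edge, and triangulate the inside of the cycle in a zigzag. The resulting connected plane graph $H$ has $|H|<6N$ vertices, degree at most 5, and faces with at most 6 sides. Put the area and population of each cell on one vertex of its cycle.

All but one of the edges of each cycle are called *forced*, and the edges coming from $G$ are called *optional*. A *configuration* is a spanning forest of $H$ consisting of all the forced edges and some optional ones. It has degree at most 3. Its trees define a connected partition of the cells, and every connected partition arises in this way.

## 3. A Dynamic Programming Algorithm for Data in the Plane

If $L>N$ we can try all $2^{O(N)}$ configurations, so assume $L\le N$. Let $w=C\sqrt{NL}$, for a sufficiently large absolute constant $C$. Write $\partial R$ for the set of edges leaving a vertex set $R$. It is a *bond* if $R$ and its complement are both nonempty and connected.

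**Definition:** A set $R$ is *narrow* if $\partial R$ is a bond with at most $w$ edges, or if $\partial R\subseteq\partial K$ for a connected set $K$ of at most $L$ vertices.

A bond is a cycle in the dual of $H$, which has degree at most 6. A set $K$ as above is traced by a walk of at most $2L$ steps. Since $\partial R$ determines $R$ up to complementation, the narrow sets can be listed in $2^{O(w)}$ operations.

A *flow* marks some forced or optional edges as used, and gives each used edge a direction and a triple of nonnegative integers. The first entry is at most $|H|$ and the others are below $2^L$. The *total* at a vertex is its own triple (1, area, population) plus the incoming triples. The flow is *valid* at a vertex if

- all forced edges at the vertex are used;
- at most one used edge leaves the vertex;
- the leaving edge, if there is one, carries the total.

A vertex with no leaving edge earns $g$ of the last two entries of its total, or $-\infty$ if that is undefined. First entries increase along directed paths, so a flow that is valid everywhere has no cycles. Such flows therefore correspond exactly to configurations with a root in each tree, and their earnings equal $W$.

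The steps of the algorithm are as follows.

(1) List the states $(R,\sigma)$, where $R$ is narrow and $\sigma$ is a flow on $\partial R$ using at most $w/L$ edges.

(2) If $|R|\le L$, let $T(R,\sigma)$ be the best earnings in $R$ of a flow that extends $\sigma$ and is valid on $R$. To find it, try all $2^{O(L)}$ choices of used edges and directions. These determine the triples.

(3) For larger $R$, in order of size, let $T(R,\sigma)$ be the maximum of $T(R_1,\sigma_1)+T(R_2,\sigma_2)$. Here $R$ is the disjoint union of the nonempty sets $R_1,R_2$, and $\sigma,\sigma_1,\sigma_2$ agree wherever two of them are defined. An empty maximum is $-\infty$.

(4) Recover a flow from the state with $R=V(H)$ by tracing back the maxima.

A used edge and its triple are described by $O(L)$ bits. Hence there are $2^{O(w)}$ states, and the algorithm takes $2^{O(w)}$ operations. Every finite table entry is attained by a valid flow. Conversely, take the flow of an optimal configuration. By the property proved in the next section, its restrictions form a system of states that steps (2) and (3) assemble. The final entry is therefore the optimum, and Theorem 1 follows.

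For $g_\gamma$, rounding the block values to $O(L)$ binary places gives error at most $2^{-L}$ in $2^{O(w)}$ bit operations. Thus Theorems 1 and 3 match in the same model of computation.

## 4. Narrow Boundary Property

**The Narrow Boundary Property:** Let $F$ be a configuration. Then $V(H)$ can be split repeatedly in two, until all parts have at most $L$ vertices, so that every set that occurs is narrow and is left by at most $w/L$ edges of $F$.

The proof uses two known theorems and two lemmas.

**Separator Theorem** ([Djidjev(2000)], [Aleksandrov et al.(2007)]): Let the vertices of a planar graph have nonnegative masses and nonnegative costs $c(u)$, and let $0<\eta<1$. There is a vertex set of cost $O\big((\sum c(u)^2/\eta)^{1/2}\big)$ whose removal leaves no component with more than a fraction $\eta$ of the total mass.

A *carving* of an edge-weighted graph is a tree whose leaves are the vertices of the graph and whose other nodes have degree 3. Each tree edge defines a cut of the graph. The largest weight of these cuts is the *width*.

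**Bond Carving Theorem** ([Seymour,Thomas(1994)]): A 2-connected graph with nonnegative integer edge weights has a carving of minimum width in which every cut is a bond.

The first lemma is a standard way of cutting up a forest.

**Lemma 1:** For a configuration $F$ and an integer $t\ge1$, there is a partition of $V(H)$ into subtrees of $F$, called *clusters*, of at most $t$ vertices each, with the following property. If the edges of $F$ between clusters are called *links*, then there are at most $6|H|/t$ links and each cluster meets at most three.

**Proof of Lemma 1:** Root the trees. Repeatedly mark a lowest vertex whose remaining subtree has at least $t$ vertices, and set that subtree aside. This makes at most $|H|/t$ marks. Then mark the lowest common ancestor of each pair of marks in the same tree, which at most doubles their number. The clusters are the single marks and the components of $F$ with the marks removed. Such a component has fewer than $t$ vertices, and is adjacent to at most one mark above it and one below. Every link meets a mark, and $F$ has degree at most 3. ∎

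Contract the clusters in $H$ and delete loops, obtaining a connected planar graph $H_t$. Give links weight $t$ and all other edges weight 1, and merge parallel edges by adding their weights. For a cluster $u$ let $c(u)$ be $5|u|$ plus $t$ times the number of its links. Then $c(u)$ is at least the total weight of the edges at $u$. Since $c(u)\le8t$ and $\sum c(u)\le17|H|$,

$$\sum_u c(u)^2=O(Nt).\tag{3}$$

**Lemma 2:** In an edge-weighted planar graph, let $c(u)>0$ be at least the total weight of the edges at $u$. The vertices can be ordered so that the edges leaving each initial segment have weight $O\big((\sum c(u)^2)^{1/2}\big)$.

**Proof of Lemma 2:** Apply the Separator Theorem with masses $c(u)^2$ and $\eta=1/2$. List the separator first and then the components one after another, each ordered recursively. An edge leaving an initial segment either meets the separator or lies in the one component that the segment splits. The resulting bounds form a geometric series. ∎

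**Proof of the Narrow Boundary Property:** Take $t=L$. Decompose $H_L$ at its cut vertices into 2-connected components, counting bridges as components, and root this decomposition at any vertex. Each component $Y$ has a top vertex $u_Y$. For a vertex $x$, let $x^*$ consist of $x$ and everything hanging below it.

By (3) and Lemma 2, $Y$ has a carving of width at most $w$ whose cuts are given by initial segments and single vertices. Hence it has a carving of width at most $w$ whose cuts are bonds. (For a bridge this is trivial.) Rooted at the leaf $u_Y$, this carving splits $Y-u_Y$ repeatedly down to single vertices. Replace each set $X$ that occurs by $X^*=\bigcup_{x\in X}x^*$. The edges leaving $X^*$ in $H_L$ are exactly those leaving $X$ in $Y$, and both sides are still connected. Since clusters are connected, these edges form a bond of $H$. Its weight is at most $w$, so it has at most $w$ edges and at most $w/L$ links.

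Each set $x^*$ is the disjoint union of $\{x\}$ and the sets $(Y-x)^*$ with $u_Y=x$. Split off the latter one at a time. All edges leaving the part that remains are edges at the cluster $x$, so this part is narrow and is left by at most $3\le w/L$ links.

Starting at the root and alternating these two steps, we arrive at single clusters. The only edges of $F$ that are ever cut are links. ∎

## 5. Extreme Point Property

With real areas the possible flows cannot be tabulated. As in the intermediate density property, convexity lets us discard most candidates instead.

Let $R$ be a subgraph of $H$ with at most $r$ vertices, where $r\ge2$. Let $k$ of its vertices be designated as *ports*, including every vertex that meets a forced edge outside $R$. Fix a partition $\pi$ of the ports and an integer $s\ge1$.

**Definition:** A *completion* is a spanning forest of $R$, made of its forced edges and some of its optional edges, that connects the ports exactly according to $\pi$ and whose trees without ports have at most $s$ vertices each. Its *outcome* is the vector listing the area and population of the tree of each class of $\pi$, followed by the total fitness of the trees without ports.

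**The Extreme Point Property:** If $k\ge1$, the convex hull of the outcomes has $2^{O(ks\sqrt r\log^2r)}$ extreme points.

We use a lemma that combines the doubling argument of [Gusfield(1980)] with the counting of parameter regions in [Mulmuley(1999)].

**Lemma 3:** Let a simple directed graph have $M\ge2$ nodes in $O(r)$ layers. Suppose each arc goes from one layer to the next and carries a vector in $\mathbb R^j$. The sums along the paths between two given nodes have a convex hull with $M^{O(j\log r)}$ extreme points.

**Proof of Lemma 3:** Score a path by the inner product of its sum with $\theta\in\mathbb R^j$. At stage $i$ we divide $\mathbb R^j$, apart from finitely many hyperplanes, into open convex regions. Within a region, every pair of nodes joined by a path of at most $2^i$ arcs has one path that is best throughout the region. Stage 0 needs one region. To pass to the next stage within a region, we compare at most $M$ concatenations of best paths for each of at most $M^2$ pairs. These comparisons define at most $M^4$ hyperplanes, which cut the region into at most $(M^4+1)^j$ parts. There are $O(\log r)$ stages. Finally, each extreme point is the unique maximizer for an open set of $\theta$, so it is the best sum in some region. ∎

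**Proof of the Extreme Point Property:** Name each tree of a completion by its class of $\pi$, or by its vertex set if it has no port. Root it at its first port or first vertex, respectively. Label each vertex with the name of its tree, its parent and its depth. There are $r^{O(s)}$ possible labels. A labelling comes from a completion exactly when the following hold.

- Each port is named by its class.
- A vertex named by a set $K$ lies in $K$, and its neighbours in $K$ have the same name. Only connected sets of at most $s$ vertices, without ports, are allowed as names.
- A vertex has depth 0 and no parent exactly when it is the root prescribed by its name.
- Every other vertex is joined to its parent by a forced or optional edge, and the parent has the same name and depth one less.
- Every forced edge joins a vertex to its parent.

Each condition concerns one vertex or two adjacent ones. The outcome is a sum of vectors, each determined by one vertex and its label.

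Order the vertices by Lemma 2 with unit weights. Let layer $i$ consist of the labellings of vertex $i$ and of the $O(\sqrt r)$ earlier vertices that have a neighbour after $i$. Join labellings in consecutive layers when they agree and meet the conditions at the new vertex, and let the arc carry that vertex's vector. After a source and a sink are added, the path sums are exactly the outcomes. Apply Lemma 3 with $M=r^{O(s\sqrt r)}$ and $j\le2k+1$. ∎

**Proof of Theorem 2:** We may assume $N$ is large. Put $s_0=\lceil\log N\rceil$ and $s_{i+1}=s_i^6$. Let $J$ be the largest index with $s_J\le N^{1/4}$, so that $J=\Theta(\log\log N)$. Let $F$ be an optimal configuration. For some $i<J$, with $s=s_i$ and $r=s^6$, the trees of $F$ with more than $s$ and at most $r$ vertices contain at most $|H|/J$ vertices altogether. Call these trees *medium*.

Take $t=s^4$ and apply the Separator Theorem to $H_t$, with masses $|u|$ and $\eta=r/|H|$. Let $E$ be the set of edges of $H$ that leave a cluster of the separator. By (3), $E$ has weight $O(N\sqrt{t/r})=O(N/s)$. Thus

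$$|E|=O(N/s),\qquad |E\cap F|=O(N/s^5).\tag{4}$$

Delete $E$ and the vertices of the medium trees from $H$, and call the remaining components *pieces*. Each has at most $r$ vertices. Its ports are its endpoints of edges in $E\cap F$, and $\pi$ records how $F$ connects them inside the piece. A tree without ports in a piece is a whole tree of $F$ that is not medium, so it has at most $s$ vertices. Hence $F$ restricts to a completion in every piece.

Replacing one completion by another gives a configuration. With everything outside the piece held fixed, $W$ is the last coordinate of the outcome plus a sum of terms $g(\text{affine function of the outcome})$. This is convex, so it is maximized at an extreme point. Treating the pieces in turn, we obtain an optimal configuration in which all outcomes are extreme.

The algorithm tries every $s$, every $E$ and $E\cap F$ satisfying (4), every choice of medium trees, and every choice of port partitions. It discards choices that conflict with the forced edges or leave a piece with more than $r$ vertices. The edge sets and port partitions give $2^{O(N\log s/s)}$ choices. The medium trees are specified by at most $|H|/s$ roots and five bits for each vertex visited from them, which gives $2^{O(N\log s/s+N/J)}$ choices.

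For each choice, list the $2^{O(r)}$ completions of each piece and keep one for each extreme outcome. By Carathéodory's theorem this takes $2^{O(r^2)}\le2^{O(\sqrt N)}$ operations. In a piece without ports keep only a best completion. Then evaluate all combinations. There are $O(N/s^5)$ ports in all and $\sqrt r=s^3$, so by the Extreme Point Property there are $2^{O(N\log^2s/s)}$ combinations. Since $s\ge\log N$, the total is $2^{O(N/\log\log N)}$. ∎

## 6. A Matching Lower Bound

The idea is to let the area of one block carry many bits across the plane. We begin with an expansion of (2), which is also used in Section 7.

**Lemma 4:** Let $\lambda\ge4$. Suppose a block has population $n=p+q\ge1$ and area $a_0+y$, where $p,q$ are nonnegative integers, $a_0=\lambda(p/2+q)$ and $y\ge0$. Then

$$-g_\gamma=\big[n+n\log(\lambda/2)+q\log2\big]+\operatorname{loss}(p,q)+(n+1)\log(1+y/a_0)+O(n/\lambda),\tag{5}$$

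where

$$\operatorname{loss}(p,q)=n\phi(\rho)+\Lambda+\tfrac12\log n+\log(1+\rho)-\epsilon_n .$$

Here $\rho=q/n$, $\phi(\rho)=\log(1+\rho)-\rho\log2$, $\Lambda=\gamma+\log(\lambda/2)-\frac12\log2\pi$, and $0<\epsilon_n<1/(12n)$. Moreover, with $\kappa=1-\log2$,

$$n\phi(\rho)\ge\tfrac1{10}\min(p,q),\qquad \kappa q-\frac{q^2}{2n}\le n\phi(\rho)\le\kappa q.\tag{6}$$

**Proof of Lemma 4:** We have $-g_\gamma(a,n)=\gamma-\log n!+\sum_{j=0}^n\log(a+1-j)$, and the sum is $(n+1)\log a+O(n^2/a)$. Substitute $a_0=(\lambda/2)n(1+\rho)$ and Stirling's formula. The first part of (6) holds because $\phi$ is concave, vanishes at 0 and 1, and exceeds $1/20$ at $1/2$. The second follows from $\rho-\rho^2/2\le\log(1+\rho)\le\rho$. ∎

The bracket in (5) is additive, so its sum is the same for all partitions. We also note that for positive integers $n_1,\dots,n_j$,

$$\sum\log n_i\ge\log\sum n_i-(j-1).\tag{7}$$

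In what follows a *formula* is a conjunction of clauses of at most three literals. Its size is its number of variables and clauses.

**Definition:** A *scheme* is a formula whose variable-clause incidence graph is drawn without crossings, together with *buses* and a *score*. A bus is a tree drawn in the plane. It may cross edges, and it meets vertices only where a leaf ends at a variable, which it is said to *read*. Buses are disjoint apart from such leaves. The score has the form

$$\Phi(x)=\sum_i w_ix_i+\sum_{\text{buses }\beta}\Big(\sum_{i\text{ read by }\beta}c_{\beta i}x_i\Big)^2,$$

with integers $w_i$ and positive integers $c_{\beta i}$. The size of a scheme counts its variables, clauses, crossings and readings.

Let $\psi$ be a formula with an ordered list of distinguished variables, its *terminals*. A scheme drawn in a box *realizes* $\psi$ if

- the terminals lie on the boundary of the box in the given order;
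- $\Phi\le0$ on all satisfying assignments of the scheme;
- an assignment of the terminals extends to a solution of $\psi$ exactly when it extends to a satisfying assignment of the scheme with $\Phi=0$.

**Lemma 5:** Fix $0<\epsilon<1$. Given a formula of size $m$ and an integer $b\ge1$, one can construct in polynomial time a scheme that realizes it, has size $O(m^2/b+m^{1+\epsilon})$, and has coefficients of absolute value $2^{O(b)}$.

**Proof of Lemma 5:** If $m$ is at most a large constant $m_0(\epsilon)$, remove crossings with the crossover gadget of [Lichtenstein(1982)] and take $\Phi=0$. Otherwise put

$$h=\min(b,\lceil m^{1-\epsilon}\rceil),\qquad q=\lceil m/h\rceil\ge m^\epsilon/2,\qquad p=\lceil\sqrt q\,\rceil.$$

Give each occurrence of a variable, and each terminal, its own copy, and tie the copies of a variable together by a chain of equalities. Divide the clauses evenly into $p$ groups. Divide the terminals evenly into $p$ consecutive runs, one for each group. An equality within a group becomes two clauses of that group. For an equality between groups, give each of the two groups a new copy as an extra terminal. Each group is now a formula of size $O(m/p)$. Pack the equalities between each pair of groups into *bundles* of at most $h$. There are $O(m/h+p^2)=O(q)$ bundles.

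Realize the groups recursively in a row of boxes. Put the original terminals along the bottom and the extra terminals along the top, with those of each bundle consecutive. Give each bundle its own height above the row. At each of its two ends, raise its terminals to that height by vertical wires, a wire being an equality drawn as two clauses.

On top of these wires place a small box that realizes, recursively, the relation $Y=X^2$. Here the wires carry the binary digits of $X$, and the digits of $Y$ are further terminals. By fast multiplication [Schönhage,Strassen(1971)], this relation has a formula of size $O(h\log^2(2h))$. Write $X',Y'$ for the numbers at the other end of the bundle. Run a horizontal bus just below the two small boxes, with short branches reading the digits of $X$ and $X'$. Wires do not cross each other, buses do not cross each other, and each new bus crosses $O(m)$ edges.

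If $\Phi_1,\Phi_1'$ are the scores of the two small boxes, let the bundle contribute

$$(X+X')^2-2Y-2Y'+4^{h+1}(\Phi_1+\Phi_1').$$

This has the required form, because $4^{h+1}$ is a square. It is negative if either inner score is negative, because $X+X'<2^{h+1}$. Otherwise it equals $-(X-X')^2$. Adding the contributions of all bundles to the scores of the groups therefore realizes the formula.

For an absolute constant $C$, the size satisfies

$$S(m)\le Cmq+p\,S(Cm/p)+Cq\,S(Ch\log^2m).$$

Let $U(m)=m^2/b+m^{1+\epsilon}$. Then $mq=O(U(m))$, and $U(\alpha m)\le\alpha^{1+\epsilon}U(m)$ for $\alpha\le1$. With $U$ in place of $S$, the two recursive terms are $O(p^{-\epsilon}+q^{-\epsilon}\log^4m)\,U(m)$, which is at most $U(m)/2$ for $m>m_0$. Induction gives $S=O(U)$, uniformly in $b$.

Coefficients grow only when we pass out of a squaring box, by a factor $2^{O(h)}$. If a squaring formula has size above $m_0$, then $h$ is large, and every bundle inside it has width $O((h\log^2h)^{1-\epsilon})\le h/2$. The total growth is therefore $2^{O(b+b/2+\cdots)}$. ∎

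**Proof of Theorem 3:** Let $\psi$ be a formula of large size $m$, with no terminals. Take $b=\lceil\log_2m\rceil$ if $\ell(N)=\log N$, and $b=\lceil m^{2\delta/(1+\delta)}\rceil$ if $\ell(N)=N^\delta$. For small enough $\epsilon$, Lemma 5 gives a scheme of size $O(m^2/b)$. By inserting copies of variables along edges, we may assume that no edge is crossed twice.

*An independent set problem.* We build a plane graph $G'$ with the usual gadgets. Replace each variable by an even cycle of alternating *true* and *false* vertices, with length proportional to its number of attachments. Replace each clause by a clique with one vertex for each literal. Join that vertex, along the old edge, to a cycle vertex of the kind that falsifies the literal. All these are *core* vertices. Let $\alpha$ be the number of clauses plus half the total length of the cycles. An independent set has at most $\alpha$ core vertices, and those with exactly $\alpha$ encode precisely the satisfying assignments.

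For each reading, attach a new *pendant* vertex $v$ to a false vertex of the variable. Let the bus read $v$ instead, and write $c_v$ for the coefficient. Finally add a short private bus across each uncrossed edge, and a short private bus reading each core vertex. Now every edge of $G'$ is crossed exactly once and every vertex is read exactly once.

*The cells.* Replace a vertex $v$ of degree $k$ by a path in which $k+1$ *red anchors* alternate with $k$ *gates*, and add a *switch* adjacent to all these anchors. The gates correspond to the edges at $v$, in clockwise order starting from the bus that reads $v$. Cut each bus at its crossings and make each piece a *blue anchor*. At the crossing of an edge, join both gates of that edge to both pieces of the bus. Join the switch of $v$ to the piece that reads $v$.

The switch and gates of $v$ lie on the outside of their fan in the correct order, and each crossing becomes a 4-cycle. So this graph $G$ is planar, and it has $N=O(m^2/b)$ cells. Thickening a large drawing of $G$ realizes it by polygonal cells with any prescribed positive areas. We call the anchors of one vertex, or of one bus, a *family*.

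Choose an integer $D=2^{\Theta(b)}$ that exceeds both $N$ and 20 times the sum of the absolute values of the coefficients of $\Phi$. Put

$$Z=D^3,\quad \tau=D^{-10},\quad \lambda=2D^{28},\quad \mu=1+\frac1Z,\quad \nu=\frac{Z+1}{2Z^2}.$$

Spread $Z$ points as evenly as possible over the anchors of each family. Give red anchors area $\lambda/2$ per point and blue anchors area $\lambda$ per point. Gates and switches are empty. A gate has area 1, and the switch of $v$ has area $\lceil\lambda t_v\rceil$, where $t_v$ is as follows.

- For a pendant vertex, $t_v=\tau c_v$. Put $\sigma_v=\mu t_v-4\nu t_v^2$, so that $0<\sigma_v\le2\tau c_v$.
- For a core vertex, $t_v=\omega_v/\mu+3\nu\omega_v^2/\mu^3$. Here $\omega_v=\tau D$, except that for one true vertex of each variable $i$ we add $\nu\tau^2w_i$ and subtract the numbers $\sigma$ of the pendant vertices of $i$.

All $t_v$ are positive and $O(\tau D)$, and the data have $L=O(b)$ bits.

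*Good partitions are proper.* Call a connected partition *proper* if each block consists of one whole family and some empty cells. One such partition gives every switch to its red family and every gate to its blue family. In any partition, the last two terms of (5) sum to $o(1)$ over the populated blocks. All losses are positive, and all proper partitions have the same total loss, which is $O(D\log D)$.

By (6), a block with anchors of both colours has loss at least $D^2/20$. In any other block the anchors belong to one family, because every edge of $G$ joins an anchor to an empty cell, and an empty cell touches only one family of each colour. By (7), dividing a family among $j$ blocks adds at least $(j-1)(\Lambda-1)$ to the loss. A block with no anchor has $-g_\gamma=\log(a+1)+\gamma\ge\log2$. So every improper partition is worse than every proper one by at least $\log2-o(1)$.

In a proper partition, let $I$ be the set of vertices whose switches lie in blue blocks. The red family of a vertex in $I$ needs all its gates to stay connected. A bus, being a tree, needs at least one of the two gates at each crossing. Hence $I$ is independent in $G'$. Conversely, every independent set occurs: give its vertices all their gates, and give the remaining gates to the buses.

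*The value of a proper partition.* Let $T_\beta$ be the sum of $t_v$ over the vertices of $I$ read by $\beta$. By (5), up to a constant independent of the partition and an error $O(NZ/\lambda)$,

$$W=(Z+1)\Big[\sum_{v\in I}\log(1+2t_v/Z)-\sum_\beta\log(1+T_\beta/Z)\Big].$$

Since $\sum_\beta T_\beta=\sum_{v\in I}t_v=O(D^{-8})$, Taylor's formula gives

$$W=\text{const}+\sum_{v\in I}(\mu t_v-4\nu t_v^2)+\nu\sum_\beta T_\beta^2+O(D^{-24}).$$

A core vertex in $I$, together with its private bus, contributes $\mu t_v-3\nu t_v^2=\omega_v+O(\omega_v^3)$. Apart from the constant and $\tau D$ for each core vertex in $I$, all terms together have absolute value at most $\tau D/4$. If $I$ has $\alpha$ core vertices and encodes $x$, it can contain pendant vertices only of true variables, and so

$$W\le\text{const}+\tau D\alpha+\nu\tau^2\Phi(x)+O(D^{-24}).$$

Equality holds if $I$ contains all those pendant vertices.

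Now $\nu\tau^2\ge D^{-23}/2$ and $2^{-L}<1/\lambda$. Thus, if $\psi$ is satisfiable, every partition within $2^{-L}$ of the optimum encodes a satisfying assignment of the scheme with $\Phi=0$. If $\psi$ is unsatisfiable there is no such assignment. The construction and this test take polynomial time. Finally, a bound $N_0=\Theta(m^2/b)$ on the number of cells satisfies $\ell(N_0)=\Theta(b)$ and $\sqrt{N_0\ell(N_0)}=\Theta(m)$. An algorithm as in the theorem would therefore decide $\psi$ in time $2^{o(m)}$. ∎

## 7. NP-Completeness for Voronoi Cells

To *break* a vertex of degree 4 is to replace it by four leaves, one on each incident edge. It is NP-complete to decide whether a connected planar 4-regular multigraph can be made into a tree by breaking some of its vertices [Demaine,Rudoy(2018)]. That problem was used in [Demaine et al.(2021)] for a puzzle about two connected colour classes in a grid. Our construction also borrows the idea of paying to bridge gaps at junctions from the Steiner tree reduction of [Garey,Johnson(1977)].

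Let the multigraph have $v$ vertices, with $v$ large. A solution leaves exactly $(2v-1)/3$ vertices unbroken, so we may assume that this is an integer. Put $t=11(2v-1)/3$.

Take a planar orthogonal grid drawing of polynomial size [Valiant(1981)], first subdividing loops and parallel edges, and magnify it by $2v^5$. Cover a square that contains it, with a margin, by $2\times2$ tiles centred at the even lattice points. Call a tile *dense* if it is centred on the drawing, except for the tile at each of the $v$ vertices and its four neighbours. The dense tiles form $2v$ disjoint *strips*, one for each edge.

In every tile put points at $(\pm\frac23,\pm\frac23)$ relative to its centre. This set is symmetric about every line of the integer grid, so its Voronoi cells are the unit squares. In each dense tile add the points $(\pm\frac13,\pm\frac13)$. They capture exactly the diamond $|x|+|y|\le1$, so the tile splits into eight triangles of area $1/2$. Call the triangles *dense cells* and the remaining unit squares *sparse cells*, and let $P$ and $Q$ be their numbers. Each strip is connected and has at least $v^5$ cells, and $Q\ge v^5$.

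Scaling by $6N$ makes the coordinates integers and the two areas $\lambda/2$ and $\lambda$, with $\lambda=36N^2$. We keep the unscaled coordinates in the discussion. For $d>2$, place the points in a plane parallel to two axes of a cube with the same side. The cells become prisms with the same adjacencies, and $\lambda$ grows by a polynomial factor. In all cases Lemma 4 applies with $y=0$, its errors sum to $o(1)$, and $\Lambda=\Theta(\log v)$.

**Lemma 6:** Let a connected set $K$ of sparse cells touch $k\ge1$ strips. Either $K$ is a *star*, meaning that it has 11 cells and touches four different strips at one vertex, or $|K|\ge\frac{11}3(k-1)+\frac13$.

**Proof of Lemma 6:** The case $k=1$ is trivial. For $k\ge2$ it is enough to show that $|K|\ge4(k-1)$ unless $K$ is a star. If $|K|>32$, cut a walk around a spanning tree of $K$ into at most $|K|/16$ stretches of at most 64 cells. Each stretch touches at most four strips, so $k\le|K|/4$.

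Otherwise $K$ lies near one vertex, which we take as the origin. Let $e,n,w,s$ be the maxima of $x,y,-x,-y$ over the centres of its cells. Connectedness gives $|K|\ge e+n+w+s+1$. A cell touching the eastern strip has $x\ge5/2$ and $x-|y|\ge2$. So if $K$ touches that strip, then $e\ge5/2$, $e+n\ge2$ and $e+s\ge2$. The other directions are symmetric. It follows that touching two, three or four strips requires at least 5, 8 or 11 cells, respectively. ∎

**Proof of Theorem 4:** Let $W_0$ be the total fitness of two blocks, one with all $P$ dense cells and $t$ sparse cells, and one with $Q-t$ sparse cells. By Lemma 4 their total loss is $T+o(1)$, where

$$T=\kappa t+2\Lambda+\tfrac12\log(PQ)+\log2=O(v).$$

Suppose the multigraph can be broken into a tree. Join the strips at each unbroken vertex by a cross of 11 cells. The strips and crosses form a thickened tree, which is a closed disc inside the square. Its complement is therefore connected, and $W_0$ is attained.

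Conversely, take a connected partition with $W\ge W_0$, so that its total loss is at most $T+o(1)$. It has $O(v)$ blocks, and (6) gives $\sum\min(p,q)=O(v)$, where $p$ and $q$ count the dense and sparse cells of a block. Call a block *red* if $p>q$ and *blue* otherwise. The red blocks hold $P+O(v)$ cells and the blue blocks hold $Q+O(v)$, so both colours occur. Let there be $2+j$ blocks.

Each strip meets a red block with at least $v^3$ cells. Let $S$ be the set of sparse cells in red blocks of at least that size. We bound the terms of the loss in turn.

- By (6), the terms $n\phi(\rho)$ sum to at least $\kappa|S|-o(1)$.
- By (7), applied to each colour, the terms $\frac12\log n$ sum to at least $\frac12\log(PQ)-j/2-o(1)$.
- The terms $\log(1+\rho)-\epsilon_n$ sum to $\log2+o(1)$ if $j=0$. If $j\ge1$ they sum to at least $-(2+j)/12\ge\log2-j$.

Hence

$$\kappa(|S|-t)+j(\Lambda-2)\le o(1).\tag{8}$$

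Form the bipartite contact graph between the strips and the components $K$ of $S$. Each $K$ touches some number $k_K\ge1$ of strips. Each component of the contact graph contains a whole red block, so there are at most $1+j$ components. Therefore $\sum_K(k_K-1)\ge2v-1-j$, and Lemma 6 gives $|S|\ge t-11j/3$.

Since $\Lambda\to\infty$, (8) forces $j=0$ and then $|S|\le t$. By Lemma 6 every $K$ is a star and $\sum_K(k_K-1)=2v-1$. The contact graph is thus connected with one edge fewer than it has vertices, so it is a tree. Breaking the vertices that have no star turns the multigraph into a tree.

A solution of the breaking problem, when one exists, can therefore be read from any optimal partition. For $\gamma=0$, each block contributes the factor $1/\big((a+1)\binom an\big)$ to $e^W$. Hence $e^{W_0}$, and $e^W$ for any proposed partition, are rational numbers computable in polynomial time. This gives NP-completeness. ∎

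## 8. Future Work

The constants in Theorems 1 and 2 are large, and we make no claim that these algorithms are practical. For convex fitness and unrestricted precision, the best planar exponent lies between $N^{1-o(1)}$, under ETH, and $O(N/\log\log N)$. It would be interesting to close this gap. Theorem 3 uses cells with very unequal populations, and we do not know whether its bound holds for Voronoi cells with one point each. Both algorithms rely on planarity, and the corresponding exponents for well-shaped cells in three dimensions remain to be found.

## REFERENCES

[Aleksandrov et al.(2007)] Aleksandrov, L., Djidjev, H., Guo, H. and Maheshwari, A., Partitioning planar graphs with costs and weights, ACM J. Experimental Algorithmics, 11, 2007.

[Chakravarty,Orlin,Rothblum(1985)] Chakravarty, A., Orlin, J. and Rothblum, U., Consecutive optimizers for a partitioning problem with applications to optimal inventory groupings for joint replenishment, Operations Research, 33, 1985.

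[Cohen-Addad,Klein,Marx(2020)] Cohen-Addad, V., Klein, P. and Marx, D., On the computational tractability of a geographic clustering problem arising in redistricting, arXiv:2009.00188.

[Demaine,Rudoy(2018)] Demaine, E. and Rudoy, M., Tree-Residue Vertex-Breaking: a new tool for proving hardness, SWAT 2018, arXiv:1706.07900.

[Demaine et al.(2021)] Demaine, E., Lynch, J., Rudoy, M. and Uno, Y., Yin-Yang puzzles are NP-complete, CCCG 2021.

[Djidjev(2000)] Djidjev, H., Partitioning planar graphs with vertex costs: algorithms and applications, Algorithmica, 28, 2000, 51-75.

[Dyer,Frieze(1985)] Dyer, M. and Frieze, A., On the complexity of partitioning graphs into connected subgraphs, Discrete Applied Mathematics, 10, 1985.

[Garey,Johnson(1977)] Garey, M. and Johnson, D., The rectilinear Steiner tree problem is NP-complete, SIAM J. Applied Mathematics, 32, 1977.

[Gusfield(1980)] Gusfield, D., Sensitivity Analysis for Combinatorial Optimization, Ph.D. thesis, University of California, Berkeley, 1980.

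[Impagliazzo,Paturi,Zane(2001)] Impagliazzo, R., Paturi, R. and Zane, F., Which problems have strongly exponential complexity?, J. Computer and System Sciences, 63, 2001.

[Ito,Zhou,Nishizeki(2006)] Ito, T., Zhou, X. and Nishizeki, T., Partitioning a graph of bounded tree-width to connected subgraphs of almost uniform size, J. Discrete Algorithms, 4, 2006.

[Jackson et al.(2010)] Jackson, B., Scargle, J., Cusanza, C., Barnes, D., Kanygin, D., Sarmiento, R., Subramaniam, S. and Chuang, T., Optimal partitions of data in higher dimensions, Conference on Intelligent Data Understanding, 2010.

[Lichtenstein(1982)] Lichtenstein, D., Planar formulae and their uses, SIAM J. Computing, 11, 1982.

[Mulmuley(1999)] Mulmuley, K., Lower bounds in a parallel model without bit operations, SIAM J. Computing, 28, 1999.

[Scargle(1998)] Scargle, J., Studies in astronomical time series analysis. V. Bayesian Blocks, a new method to analyze structure in photon counting data, Astrophysical Journal, 504, 1998, 405-418.

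[Schönhage,Strassen(1971)] Schönhage, A. and Strassen, V., Schnelle Multiplikation großer Zahlen, Computing, 7, 1971.

[Seymour,Thomas(1994)] Seymour, P. and Thomas, R., Call routing and the ratcatcher, Combinatorica, 14, 1994.

[Valiant(1981)] Valiant, L., Universality considerations in VLSI circuits, IEEE Transactions on Computers, 30, 1981.
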